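# How fast can users without pre-agreement stop colliding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ users who share a $K$-armed stochastic bandit and have agreed on nothing about the arms, not even their numbering. The MEGA algorithm of Avner and Mannor operates under this restriction, and we determine how far any such algorithm can improve on it. The optimal cumulative regret is of order $K\log\min\{t,K\}$. The fraction of users who still fail to transmit at a prescribed round $t$ obeys a different law: in large networks its optimal value is $\exp(-\tilde\Theta(\sqrt t))$. We give an algorithm that attains $\exp(-\Omega(\sqrt t))$, and hence removes all collisions in $O(\log^2K)$ rounds, where Musical Chairs needs $\Omega(K)$. Our main result is that no policy does better than $\exp(-O(\sqrt t\log t))$. Its proof also strengthens the known exponential lower bound for local matching algorithms on regular trees of fixed degree.

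## 1 Introduction

This paper asks how quickly independent users can spread out over a set of channels when nobody has coordinated them beforehand. We first describe the restriction and the regime of interest, and then review earlier work and state our results.

### 1.1 Networks without pre-agreement

Avner and Mannor [4] model a cognitive radio network as one Multi-Armed Bandit (MAB) played by $N$ users. Users who choose the same arm collide and earn nothing. There is no controller, no side channel and no agreed schedule.

Their algorithm, MEGA, does not even rely on a common numbering of the arms. If ties are broken at random, its behavior is unchanged when each user privately permutes the labels. We call such policies *label-free*.

### 1.2 The fully loaded bandit

The experiments in [4] single out $N=K$ as the harder case. Every arm is then optimal, so all regret comes from the failure to reach an *orthogonal configuration*, in which the users occupy distinct arms.

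The guarantees of [4] are weak in this case. The collision term is of order $K^3t^{2/3}$, and the start-up time in their Lemma 1 is exponential in $K$. We determine how much of this cost is unavoidable.

### 1.3 Related work

With random tie-breaking, the $\rho^{\mathrm{RAND}}$ policy [2], the channel selection scheme of [14], Musical Chairs [17] and MCTopM [6] are all label-free. Musical Chairs is the natural benchmark at full load. Each user hops at random until she avoids a collision, and then stays. Its regret is bounded in $t$, but it needs at least order $K$ rounds to finish.

Boursier and Perchet [7] showed that deliberate collisions can carry messages, using a common numbering of the arms. We borrow the signalling idea and do without the numbering. Private labels are a familiar assumption in rendezvous search [3] and in dispersion games [1].

The work closest to our lower bound concerns distributed matching. Khoury and Schild [13] prove that an $r$-round local algorithm on a regular tree leaves a vertex unmatched with probability at least $2^{-O(r)}$; see also [5]. When the degree is at least polynomial in $1/\epsilon$, $\Theta(\log(1/\epsilon))$ rounds are necessary and sufficient to match all but a fraction $\epsilon$ of the vertices of a regular graph [12]. For fixed degree, Brandt et al. [8] place a relaxed matching problem between $\log(1/\epsilon)$ and $\mathrm{polylog}(1/\epsilon)$. We know of no earlier lower bound above $\log(1/\epsilon)$ for matching on regular trees of degree at least three.

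Our algorithm uses short augmenting paths, as in [15, 16]. It finds them by pull-type rumor spreading [11].

### 1.4 Contribution

Let $W(t)$ be the number of users without a successful transmission in round $t$. For label-free policies at full load we prove three results.

1. The smallest possible value of $\sum_{s\le t}\mathbb E[W(s)]$ is of order $K\log\min\{t,K\}$. In particular, Musical Chairs has optimal cumulative regret.
2. Given a deadline $t$, a new algorithm achieves $\mathbb E[W(t)]\le CK\exp(-c\sqrt t)$.
3. Every policy has $\mathbb E[W(t)]\ge K\exp(-64\sqrt t\ln t)$, for large $t$ and for $K$ large relative to $t$.

The time needed to serve all but a fraction $\epsilon$ of a large network is therefore $\log^2(1/\epsilon)$, up to a factor $O((\log\log(1/\epsilon))^2)$.

Section 2 defines the model and Section 3 treats cumulative regret. Section 4 presents the algorithm, Section 5 proves the main lower bound, and Section 6 concludes. The longer proofs are in the supplementary material.

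## 2 Framework

There are $K$ arms, with independent i.i.d. rewards in $[0,1]$ and means $\mu_1,\dots,\mu_K$. There are $N\le K$ users, who start together. In each round a user samples one arm or stays silent, as in [4]. If she samples an arm, she observes a collision indicator. If she is alone on it, she also receives its reward.

**Definition 1.** In the *label-free model*, each user addresses the arms through her own hidden permutation of $\{1,\dots,K\}$. These permutations are independent and uniformly distributed.

A sample is *fresh* if the user has not tried that arm before. Given the past, a fresh sample lands uniformly on the arms she has not tried, independently of the other users' samples.

Our lower bounds allow the users to have distinct identities, shared randomness, and knowledge of $N$ and the horizon. With a common numbering, identities alone would give $W\equiv0$. Our algorithm uses no identities, no shared randomness and no knowledge of $N$.

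As in [4], the expected regret $\mathbb E[R(t)]$ is $t$ times the sum of the $N$ largest means, minus the expected total reward. For $N=K$, exactly $W(s)$ arms carry no successful transmission in round $s$. Hence

$$\Big(\min_k\mu_k\Big)\sum_{s\le t}\mathbb E[W(s)]\;\le\;\mathbb E[R(t)]\;\le\;\sum_{s\le t}\mathbb E[W(s)].$$

We state all results in terms of $W$. They hold for arbitrary reward distributions, and they describe the regret up to constants when the means are bounded away from zero.

## 3 Cumulative regret

Somebody has to discover each arm, and every attempt at discovery has a constant expected cost.

**Lemma 1.** *Let $N=K\ge4$ and $t\le K/2$. Every label-free policy satisfies*

$$\Lambda:=\sum_{s\le t}\mathbb E[W(s)]\ge \frac{K(\ln t-1)}{33}.$$

*Proof.* Up to round $t$, a fresh sample hits any given arm with probability at most $2/K$. Suppose that $k$ users make fresh samples in some round. At least $k$ arms are then left untouched by the other users. Each of them stays empty with probability at least $(1-2/K)^K\ge1/16$. So the expected total number of fresh samples is at most $16\Lambda$.

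Let $U$ be the number of arms that nobody has tried, and let $H(u)=\sum_{i=1}^u1/i$. Reveal the fresh samples one at a time. Each lowers $U$ by one with probability at most $2U/K$, so it lowers $H(U)$ by at most $2/K$ in expectation. Therefore

$$H(K)-\mathbb E[H(U_t)]\le 32\Lambda/K .$$

Since $W(s)\ge U_t$ for $s\le t$, we have $\mathbb E[U_t]\le\Lambda/t$. By Jensen's inequality,

$$\mathbb E[H(U_t)]\le1+\ln(1+\Lambda/t)\le1+\ln(K/t)+\Lambda/K.$$

Combining the two displays with $H(K)\ge\ln K$ proves the claim. $\square$

**Lemma 2.** *For $N=K$, the hopping phase of Musical Chairs satisfies $\sum_{s\le t}\mathbb E[W(s)]=O(K+K\ln\min\{t,K\})$. It reaches an orthogonal configuration by round $t$ with probability at most $t/K$.*

The two lemmas give the following result.

**Theorem 1.** *Let $N=K$, and let $t$ and $K$ exceed an absolute constant. The smallest value of $\sum_{s\le t}\mathbb E[W(s)]$ over label-free policies is $\Theta(K\log\min\{t,K\})$.*

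It follows that no policy can guarantee $\mathbb E[W(s)]\le Ka_s$ for all $s$ and $K$ with $\sum_sa_s<\infty$. To do substantially better than $1/t$ at round $t$, the users must accept more losses beforehand.

## 4 Reaching an orthogonal configuration

Each user is either *seated*, with a *home* arm, or *unseated*. Homes are distinct, and an arm that is nobody's home is *free*. Initially everyone is unseated. Our policy rests on three principles.

1. Seated users should search for the free arms, because they soon form the majority.
2. A user cannot name a free arm to anyone else. She can, however, signal that she has somewhere to go if her home is taken.
3. Seated users must accept being displaced. This reverses the fourth design principle of MEGA, which protects incumbents.

### 4.1 The SHIFT algorithm

In each phase a user may acquire one *link*, which is an arm to move to, together with a *level*, which says when to move. A user with no instruction for a round stays silent.

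**Algorithm 1 (SHIFT with deadline $t$).** Run phases $j=1,\dots,J$, where $J=\lfloor\sqrt{(t-1)/504}\rfloor$. At the start of phase $j$, erase all links and set $m=100j$.

1. **Search.** Each seated user samples a uniformly random arm. She keeps it as her *candidate* if there is no collision and it is not her home. Then $m$ pairs of rounds follow. In each pair, a user with a candidate samples her home and her candidate in random order, and the other seated users sample their homes twice. A user who never collides on her candidate takes it as a link of level $0$.
2. **Grow.** For $i=1,\dots,m$, each seated user without a link samples one uniformly random arm for two rounds. Linked users are silent in the first round and sample their homes in the second. A visitor who collides only in the second round takes the visited arm as a link of level $i$.
3. **Claim.** Each unseated user samples a uniformly random arm. If there is no collision, she takes it as a link of level $m+1$.
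4. **Shift.** For $i=m+1,m,\dots,0$, run one round in which seated users sample their homes and unseated users with a link of level $i$ sample that link. The latter make their links their homes. A previously seated user who collides becomes unseated.

After the last phase, seated users stay at home. Any unseated user hops uniformly until she avoids a collision, and then stays.

### 4.2 Analysis of the SHIFT algorithm

The links form trees, whose roots usually point to free arms. If an unseated user claims a home in such a tree, a chain of displacements fills the free arm at its root.

**Lemma 3.** *Homes remain distinct, and the number of unseated users never increases. If phase $j$ starts with $h\ge K2^{-j}$ unseated users, it reduces their number by at least $\gamma h$ in expectation, where $\gamma=10^{-6}$.*

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $N\le K$ and all $t$, SHIFT satisfies*

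$$\mathbb E\Big[\max_{s\ge t}W(s)\Big]\le CK\exp(-c\sqrt t).$$

*In particular, a suitable deadline $t=O(\log^2K)$ yields a permanent orthogonal configuration with probability at least $1-1/K$.*

*Proof.* Phase $j$ takes $500j+4$ rounds, so all phases end by round $504J^2<t$. Let $h_j$ be the number of unseated users after phase $j$. Lemma 3 gives

$$\mathbb E[h_j]\le(1-\gamma)\mathbb E[h_{j-1}]+\gamma K2^{-j},$$

and hence $\mathbb E[h_J]\le2K(1-\gamma)^J$. After the last phase $W(s)\le2h_J$. The final statement follows from Markov's inequality. $\square$

## 5 A lower bound for all policies

When a fraction $\epsilon$ of the users is unseated, SHIFT spends about $\log(1/\epsilon)$ rounds to gain a constant factor. One might hope to overlap the phases and obtain exponential decay. We now show that no policy achieves this.

Throughout the section, $t$ exceeds a sufficiently large absolute constant, and

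$$r^*=2t+1,\qquad L=\lceil\sqrt t\,\rceil,\qquad \eta=t^{-63L}.$$

Note that $(L+1)\mathrm e^{-t}\le\eta$.

### 5.1 From policies to matchings on a tree

**The graph and the tree.** Let $G_n$ be a bipartite graph with $n$ users and $n$ arms. Each user is joined to a uniformly random list of $t$ distinct arms, by edges labelled $1,\dots,t$. The vertices carry independent marks, with one law for users and another for arms.

The local limit of $G_n$ is the following tree $\mathbb T$. Its root is a directed edge with a uniform label and a uniform direction. A user reached through some label has one further edge of each other label. An arm has an independent $\mathrm{Poisson}(1)$ number of further edges of each label.

We use the standard form of this convergence. For a fixed radius, the neighborhoods of two independent uniform directed edges of $G_n$ converge in total variation to those of two independent copies of $\mathbb T$. Indeed, in a breadth-first exploration the binomial edge counts converge to Poisson counts, and repeated vertices have vanishing probability. By Chebyshev's inequality, the average of a bounded local function over the $2tn$ directed edges then converges in probability to its mean on $\mathbb T$.

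**Partial views.** To *know* a vertex is to know its mark and its labelled incident edges. For a directed edge $e=(x\to y)$, let $S_{a,b}(e)$ consist of

- the vertices on the side of $x$ at distance less than $a$ from $x$, and
- the vertices on the side of $y$ at distance less than $b$ from $y$.

The label of $e$, and which of its ends is the user, are always known.

For a finite connected set $S$, let $\mathbb E_S$ denote the average obtained by keeping $S$ and independently regenerating all branches outside it. This operation does not refer to the root. When $S$ is obtained by exploring from the root, it is the conditional expectation given that exploration.

**Definition 2.** A *matching rule* assigns to each undirected edge $e$ a value $M_e\in\{0,1\}$, as a fixed isomorphism-invariant function of $S_{r^*,r^*}(e)$, so that the edges with $M_e=1$ form a matching. Its *guess at radius $r$* and the corresponding error probability at the root edge are

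$$g_r(e)=\mathbf 1\{\mathbb E_{S_{r,r}(e)}[M_e]\ge1/2\},\qquad V_r=\mathbb P[g_r(e)\ne M_e].$$

The guess $g_r$ minimizes the error probability among functions of $S_{r,r}(e)$. Also, $V_r=0$ for $r\ge r^*$. We will see that the successful transmissions of any policy in round $t$ define a matching rule.

**A counting bound.** A directed edge $f$ is *$j$ steps ahead* of $e$, and $e$ is *$j$ steps behind* $f$, if there is a non-backtracking directed path $e=e_0,e_1,\dots,e_j=f$. Call the path *light* if the heads of $e_0,\dots,e_{j-1}$ have degree at most $t^2$. If a local property of directed edges holds at the root with probability $p$, then

$$\mathbb E\big[\#\{\text{edges with the property, at most $j$ steps ahead of the root along a light path}\}\big]\le t^{2j}p. \tag{1}$$

To see this, count in $G_n$. Each edge is reached in this way from at most $\sum_{i\le j}(t^2-1)^i\le t^{2j}$ edges.

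We also note that the head of the root has degree above $t^2$ with probability at most $\mathrm e^{-t}$.

### 5.2 Analysis of matching rules

We will derive a contradiction from the following assumption.

> **(H)** The head of the root edge is unmatched with probability at most $\eta$.

The plan is to show that, under (H), $V_r$ decreases too slowly to vanish by radius $r^*$. The first lemma adapts the one-round self-reduction of Khoury and Schild [13] to $\mathbb T$.

**Lemma 4.** *Under (H), $V_0\ge t^{-3}$ and $V_{r+1}\ge t^{-3}V_r-\eta$ for all $r\ge0$.*

The new step is to advance by $L$ layers while still losing only a polynomial factor. Fix integers $a\le r^*$ and $b\in\{a-1,a\}$ with $b\ge2L$. For $f$ at most $L$ steps ahead of $e$, define the *wave of $e$* by

$$J_e(f)=\mathbb E_{S_{a,b}(e)}[M_f]-\mathbb E_{S_{a-1,b}(e)}[M_f].$$

It measures the effect on $f$ of one distant layer behind $e$.

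Almost every vertex is matched exactly once, so a wave that enters a vertex must continue through the other edges there. It therefore creates uncertainty $L$ steps ahead. The difficulty is that many waves could account for the same uncertainty. The next two lemmas limit this overlap.

**Lemma 5.** *Let $f$ be the root edge. For $0\le j\le L$,*

$$\mathbb P\Big[\sum_{e\ j\text{ steps behind }f}J_e(f)^2>t^3\Big]\le \mathrm e^{-t}. \tag{2}$$

*Let $\Phi(f)$ be the maximum of $|J_e(f)|$ over the edges $e$ that are $L$ steps behind $f$, or zero if there are none. For every $r<a$,*

$$\mathbb E[\Phi(f)]\le2t^3V_{r+L}+2\mathrm e^{-t}. \tag{3}$$

**Lemma 6.** *Let $\delta=1/(4L)$. With probability tending to one as $n\to\infty$, every set of $s\le t^{-9L}n$ vertices of $G_n$ spans at most $(1+\delta)s$ edges.*

Lemma 6 is a standard first-moment estimate; see [9] for analogues on infinite graphs. It confines a sparse family of waves to a graph that is nearly a forest. A path in a rooted forest first ascends and then descends. Bound (2) limits how many waves can ascend together, and descending paths cannot merge. This yields the main lemma.

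**Lemma 7.** *Under (H), for every $r\ge2L$,*

$$V_{r+L}\ge t^{-15}\min\{V_r,t^{-12L}\}-t^{3L}\eta .$$

**Proposition 1.** *Every matching rule leaves the head of the root edge unmatched with probability greater than $\eta$.*

*Proof.* Assume (H). By induction, Lemma 4 gives $V_r\ge t^{-4(r+1)}$ for $r\le2L$. Hence $V_{2L}\ge t^{-12L}$.

Since $t^{3L}\eta=t^{-60L}$, a second induction using Lemma 7 gives

$$V_{(2+k)L}\ge t^{-12L-16k}>0\qquad(0\le k\le3L).$$

But $(2+3L)L\ge r^*$, so the left side is zero for $k=3L$. $\square$

We can now prove the main result.

**Theorem 3.** *For every sufficiently large $t$ there is $K_0(t)$ such that, if $N=K\ge K_0(t)$, every label-free policy satisfies*

$$\mathbb E[W(t)]\ge K\exp(-64\sqrt t\ln t).$$

*Proof.* Fix the shared randomness. Draw in advance a uniform list of $t$ distinct arms for each user, and let her $i$-th fresh sample land on the $i$-th arm of the list. This leaves the law of the play unchanged.

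Mark each user with her identity and private random seed. Mark each arm with its index and its rewards in rounds $1,\dots,t$. As $K\to\infty$, the total variation distance between the radius-$(r^*+1)$ neighborhood of a random edge and that of the root of $\mathbb T$ tends to zero. Here identities and indices on $\mathbb T$ are independent and uniform in $\{1,\dots,K\}$. The error depends only on $t$ and $K$, because seeds and rewards can be attached after the graphs, identities and indices have been coupled.

Run the policy on $\mathbb T$, and put $M_e=1$ if the user of $e$ is alone on the arm of $e$ in round $t$. By induction on $s$, a user's feedback through round $s$ is determined by the vertices within distance $2s$ of her. So $M$ is a matching rule. The probability $\epsilon$ that the root user is unmatched equals $\mathbb E[W(t)]/K+o(1)$, uniformly over policies.

Apply this fixed rule to the tree-like neighborhoods of $G_n$, and let $n\to\infty$. There are $(\epsilon+o(1))n$ unmatched users, and equally many unmatched arms. Counting the directed edges that enter them shows that the head of the root is unmatched with probability at most

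$$\frac{2\epsilon n\cdot t^2}{2tn}+\mathrm e^{-t}=t\epsilon+\mathrm e^{-t}.$$

Proposition 1 gives $\epsilon\ge\eta/(2t)\ge2t^{-64\sqrt t}$, and the theorem follows. $\square$

The proof uses only the distance that information can travel. Theorem 3 therefore remains true if users who meet on an arm may exchange messages of unlimited length. The argument also applies to regular trees.

**Corollary 1.** *Fix $d\ge3$. A matching of the $d$-regular tree, computed by an isomorphism-invariant rule of radius $r$ from i.i.d. vertex marks, leaves a given vertex unmatched with probability at least $\exp(-O(\sqrt r\log r))$ as $r\to\infty$.*

For fixed degree this improves the bound $2^{-O(r)}$ of [13]. It is consistent with the logarithmic upper bound of [12], which requires the degree to grow polynomially in $1/\epsilon$.

## 6 Conclusion

For a fully loaded network without a common numbering of the channels, the best cumulative regret is of order $K\log\min\{t,K\}$. In large networks, the best fraction of unserved users at a deadline $t$ is $\exp(-\tilde\Theta(\sqrt t))$. These limits apply to MEGA and to every label-free modification of it.

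Two gaps remain. Theorems 2 and 3 differ by a factor $\log t$ in the exponent. Also, Theorem 3 takes $K$ large for fixed $t$, so it does not show that seating the very last user requires nearly $\log^2K$ rounds.

For $N<K$, SHIFT reaches an orthogonal configuration but does not select the best arms. Combining it with a learning rule is a natural next step. We have not optimized its constants.

## A Supplementary material: proofs

### A.1 Proof of Lemma 2

Let $h_s$ users still be hopping after round $s$, and put $x_s=\mathbb E[h_s]$. With $h$ hopping users there are $h$ free arms. The expected number who settle in one round is

$$h\cdot\frac hK\Big(1-\frac1K\Big)^{h-1}\ge\frac{h^2}{\mathrm eK}.$$

Hence $x_{s+1}\le x_s-x_s^2/(\mathrm eK)$, which gives $x_s\le\mathrm eK/(s+1)$. Since $h^2\ge h$, we also have $x_{s+1}\le(1-1/(\mathrm eK))x_s$, so $\sum_{s\ge K}x_s\le\mathrm e^2K$. The first claim follows from $W(s)\le2h_{s-1}$.

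For $h\ge1$, all $h$ users settle in the same round with probability $h!/K^h\le1/K$. A union bound over rounds gives the second claim. $\square$

### A.2 Proof of Lemma 3

**Structure.** Links of the same level are distinct, because each was chosen in a common round without collision. Every move in the Shift step therefore either fills a free arm or displaces exactly one user. This proves the first sentence of the lemma.

A link of level $i\in\{1,\dots,m\}$ is the home of a user of lower level, whom we call the *parent* of its holder. This defines a forest rooted at the users of level $0$. Call a tree *valid* if the link of its root is a free arm.

Suppose a link of level $m+1$ is the home of a member of a valid tree. That member is displaced before her own level is processed, and she remains unseated until then. She then moves to her link. The original occupant, her parent, is displaced by this move unless she was displaced earlier. By induction, the root moves and fills its free arm. Distinct valid trees fill distinct arms.

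Let $F\ge h$ be the number of free arms. If $F\ge K/2$, each unseated user claims a free arm with probability at least $1/(2\mathrm e)$, and we are done. Assume from now on that $F<K/2$, so that more than $K/2$ users are seated.

**Roots.** A free arm is chosen by exactly one seated user with probability at least $1/(2\mathrm e)>1/6$. It then gives a valid root. There are at most $F$ valid roots, so there are at least $F/12$ of them with probability at least $1/12$.

An occupied candidate escapes detection with probability at most $2^{-m}$. The expected number of invalid roots is thus at most $K2^{-m}\le F/24$.

Let $A_i$ count the users of level at most $i$. By the above and Markov's inequality, with probability at least $1/24$ there are at least $F/12$ valid roots and $A_0\le2F$. Condition on such an outcome.

**Total growth.** While $A_i<K/4$, at least $K/4$ seated users have no link. Each linked user then gains a child with probability at least $1/(4\mathrm e)$, and she never gains two in one step. Since $\log_2(1+x)\ge x$ on $[0,1]$, the quantity $\log_2A_i$ has drift at least $1/11$.

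It can increase by at most $\log_2(6\cdot2^j)\le4j$ up to the step at which $A_i$ first reaches $K/4$. By optional stopping, this takes at most $44j$ steps in expectation. Hence $A_m\ge K/4$ with probability at least $1/2$.

**Individual trees.** Condition on a sequence $A_0,\dots,A_m$ with $A_m\ge K/4$. By symmetry, the parents chosen in step $i$ form a uniform subset, of size $A_i-A_{i-1}$, of the users already linked.

Let $p_i$ be the fraction of linked users who belong to a given tree. It is a martingale with mean $1/A_0$. The variance of the hypergeometric distribution gives

$$\mathbb E[p_m^2]\le\frac1{A_0^2}+\frac1{A_0}\sum_{i=1}^m\frac{A_i-A_{i-1}}{A_i^2}\le\frac2{A_0^2}.$$

By the Paley–Zygmund inequality, $p_m\ge1/(2A_0)$ with probability at least $1/8$. The tree then has at least $s=\lceil K/(16F)\rceil$ members. Note that $s\le K/F$.

**Claims.** Fix $s$ homes in such a tree. Exactly one unseated user chooses among them with probability

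$$\frac{hs}K\Big(1-\frac sK\Big)^{h-1}\ge\frac h{16F}\Big(1-\frac1F\Big)^{F-1}\ge\frac h{16\mathrm eF}.$$

The expected number of filled arms is therefore at least

$$\frac1{24}\cdot\frac12\cdot\frac F{12}\cdot\frac18\cdot\frac h{16\mathrm eF}\ge10^{-6}h.\qquad\square$$

### A.3 Proof of Lemma 4

Let $e=(x\to y)$ be the root, and let $B_r$ be the event $\sum_{f\ni y}g_r(f)\ne1$. On this event, $y$ is unmatched or some guess at $y$ is wrong. By (H), (1) and the degree bound,

$$\mathbb P[B_r]\le t^2V_r+2\eta. \tag{4}$$

The guess $g_0$ depends only on the label. Suppose it equals one for $k$ labels. If $k=0$, then $B_0$ is certain. If $k\ge1$ and $y$ is an arm, the sum is $g_0(e)$ plus an independent $\mathrm{Poisson}(k)$ variable, so it equals one with probability at most $1/2$. In both cases $\mathbb P[B_0]\ge1/4$, and (4) gives $V_0\ge t^{-3}$.

Now condition on $S_{r,r+1}(e)$, which is the ball of radius $r$ around $y$. The guesses $g_{r+1}(f)$ for $f\ni y$ become independent, since their remaining inputs lie in different branches. Let $p$ be the conditional mean of $g_{r+1}(e)$. Given the other guesses, at most one value of $g_{r+1}(e)$ makes the sum equal to one. So $B_{r+1}$ has conditional probability at least $\min\{p,1-p\}$.

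Rounding $p$ therefore gives a function $\psi_y$ of $S_{r,r+1}(e)$ with

$$\mathbb P[\psi_y\ne M_e]\le\beta:=(t^2+1)V_{r+1}+2\eta.$$

Reversing the root gives a function $\psi_x$ of $S_{r+1,r}(e)$ with the same bound.

Given $S_{r,r}(e)$, the variables $\psi_x$ and $\psi_y$ are independent. Hence the conditionally more likely value of $\psi_x$ differs from $\psi_x$ with probability at most $\mathbb P[\psi_x\ne\psi_y]\le2\beta$. This value is a function of $S_{r,r}(e)$, so

$$V_r\le3\beta\le t^3(V_{r+1}+\eta).\qquad\square$$

### A.4 Proof of Lemma 5

**The shape of the views.** Write $f=(z\to z')$. View the side of $z$ as a tree rooted at $z$, and let layer $k$ consist of its vertices at distance $k$ from $z$. A vertex counts as its own descendant.

The edges $j$ steps behind $f$ correspond to their tails $x$ in layer $j$. For such an edge $e$, write

$$T_x=S_{a,b}(e),\qquad T_x'=S_{a-1,b}(e),\qquad J_x=J_e(f).$$

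On the side of $z'$, all these sets consist of the vertices at distance less than $b-j$ from $z'$.

Let $v$ lie in layer $k$, and let its last common ancestor with $x$ lie in layer $i$.

- If $i=j$, then $v\in T_x$ exactly when $k\le k^*:=a+j-1$.
- If $i<j$, then $v\in T_x$ exactly when $k+j-1-2i<b$. This forces $k<k^*$.

Consequently there is a nondecreasing function $i(k)$ such that, in each layer $k\le k^*$, the set $T_x$ contains exactly the descendants of the ancestor of $x$ in layer $i(k)$. We have $i(k)=0$ for $k\le j$, because $b\ge2j$. We also have $i(k^*)=j$. Finally, $T'_x$ is $T_x$ with layer $k^*$ removed.

For $j\le k\le k^*$, let $\mathcal F_k$ record the common part on the side of $z'$ and all layers up to $k$. Fix $w$ in layer $i(k)$. For all descendants $x$ of $w$, the sets $T_x$ have the same restriction to this region. Call it $T_w^k$; vertices $w$ with no descendant in layer $j$ are ignored.

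The rest of $T_x$ lies in unexplored branches attached to $T^k_w$. So every function $Y$ of $T_x$ satisfies

$$\mathbb E[Y\mid\mathcal F_k]=\mathbb E_{T_w^k}[Y]. \tag{5}$$

**A concentration bound.** Suppose that each $Y_x\in[0,1]$ is a function of $T_x$, and that

$$Z_{w,k}:=\mathbb E_{T_w^k}\Big[\sum_{x\text{ descendant of }w}Y_x\Big]\le1 \tag{6}$$

for all $j\le k\le k^*$ and all $w$ in layer $i(k)$. We claim that $Z=\sum_xY_x$ satisfies

$$\mathbb E\big[Z\,\mathbf 1\{Z>t^3\}\big]\le\mathrm e^{-t}. \tag{7}$$

By (5), $Z_k:=\mathbb E[Z\mid\mathcal F_k]=\sum_wZ_{w,k}$. Given $\mathcal F_{k-1}$, the summands depend on disjoint parts of layer $k$. They are thus independent, and they lie in $[0,1]$. Hence, for $\theta>0$,

$$\mathbb E[\mathrm e^{\theta Z_k}\mid\mathcal F_{k-1}]\le\exp\big((\mathrm e^\theta-1)Z_{k-1}\big).$$

Start with $\theta=1/r^*$, and use $\mathrm e^{1/u}-1\le1/(u-1)$ at each of the $a-1\le r^*-1$ steps from $k^*$ down to $j$. Since $i(j)=0$, we have $Z_j\le1$. It follows that $\mathbb E[\mathrm e^{Z/r^*}]\le\mathrm e$, which implies (7) for large $t$.

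**Proof of (2).** Take $Y_x=J_x^2$. For $k=k^*$, condition (6) holds because the sum has one term.

For $k<k^*$, we have $T_w^k\subseteq T_x'$ for every descendant $x$ of $w$. By (5), the variables $J_x$ have mean zero given $\mathcal F_{k^*-1}$, and they are then independent. So they are orthogonal under $\mathbb E_{T_w^k}$. The tower property gives $\mathbb E_{T_w^k}[J_xM_f]=\mathbb E_{T_w^k}[J_x^2]$. Bessel's inequality now yields

$$Z_{w,k}\le\mathbb E_{T_w^k}[M_f^2]\le1.$$

Thus (6) holds, and (7) implies (2).

**Proof of (3).** Take $j=L$ and $X=|M_f-g_{r+L}(f)|$. The guess $g_{r+L}(f)$ uses only layers below $r+L$, and $r+L\le k^*$. It therefore has the same average under $\mathbb E_{T_x}$ and $\mathbb E_{T'_x}$. Hence

$$|J_x|\le\mathbb E_{T_x}[X]+\mathbb E_{T'_x}[X].$$

By (5), the second term is the conditional expectation of the first given $\mathcal F_{k^*-1}$. So $\mathbb E[\Phi(f)]\le2\,\mathbb E[\max_x\mathbb E_{T_x}[X]]$.

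We bound this maximum by duality, as is done for Doob's inequality [10]. Order the vertices $x$ as they are explored. Let $\alpha_x$ indicate that $x$ is the first to attain the maximum, and take $Y_x=\mathbb E_{T_x}[\alpha_x]$. Since $\sum_x\alpha_x\le1$, the tower property gives (6). Conditional expectation is self-adjoint, so (7) gives

$$\mathbb E\Big[\max_x\mathbb E_{T_x}[X]\Big]=\mathbb E\Big[\sum_x\alpha_x\mathbb E_{T_x}[X]\Big]=\mathbb E[XZ]\le t^3\mathbb E[X]+\mathrm e^{-t}.$$

Finally, $\mathbb E[X]=V_{r+L}$. $\square$

### A.5 Proof of Lemma 6

Any $k$ specified user–arm pairs are all edges with probability at most $(t/n)^k$. Take $k=\lceil(1+\delta)s\rceil$. A given set of $s$ vertices spans at least $k$ edges with probability at most

$$\binom{s^2}{k}\Big(\frac tn\Big)^k\le\Big(\frac{\mathrm ets}n\Big)^k. \tag{8}$$

There are at most $(2\mathrm en/s)^s$ such sets. The failure probability for size $s$ is therefore at most

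$$\big[2\mathrm e^2t\,(\mathrm ets/n)^\delta\big]^s.$$

For $s\le t^{-9L}n$ we have $(\mathrm ets/n)^\delta\le t^{-2}$, so this is at most $2^{-s}$. For fixed $s$ it tends to zero with $n$. By dominated convergence, so does the sum over $s$. $\square$

### A.6 Proof of Lemma 7

We may assume $r<r^*$, since otherwise $V_r=0$. Put $\lambda=1/(4r^*)$.

**Step 1: finding sources.** Reveal the views of the root $e$ in the order

$$S_{r,r},\ S_{r+1,r},\ S_{r+1,r+1},\ \dots,\ S_{r^*,r^*}.$$

If $g_r(e)\ne M_e$, the conditional mean of $M_e$ moves by at least $1/2$ over at most $2r^*$ steps. Some increment then has absolute value at least $\lambda$. Each increment is the wave of $e$, or of its reversal, evaluated at $e$.

The law of the root is invariant under reversal. So there are $a>r$ and $b\in\{a-1,a\}$ with

$$\mathbb P[|J_e(e)|\ge\lambda]\ge V_r/(2r^*).$$

Fix these values, and note that $b\ge2L$. Define the *leak* of the wave at a vertex $z$ by $d_e(z)=|\sum_{f\ni z}J_e(f)|$. Call $e$ a *source* if all of the following hold.

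- (i) $|J_e(e)|\ge\lambda$.
- (ii) The heads of all edges at most $L$ steps ahead of $e$ have degree at most $t^2$.
- (iii) The leaks at the heads of the edges fewer than $L$ steps ahead of $e$ sum to at most $\lambda/2$.
- (iv) For every $j\le L$ and every $f$ that is $j$ steps ahead of $e$, the sum of squares in (2) is at most $t^3$.

By (1), condition (ii) fails with probability at most $t^{2L}\eta$. By (1) and (2), the event that (ii) holds and (iv) fails obeys the same bound.

Let $I_z=1-\sum_{f\ni z}M_f$ indicate that $z$ is unmatched. Then

$$d_e(z)\le\mathbb E_{S_{a,b}(e)}[I_z]+\mathbb E_{S_{a-1,b}(e)}[I_z].$$

Both views determine whether (ii) holds. By (H) and (1), the total leak, multiplied by the indicator of (ii), has mean at most $2t^{2L}\eta$. So the event that (ii) holds and (iii) fails has probability at most $4t^{2L}\eta/\lambda$.

Altogether, the probability $p$ that the root is a source satisfies

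$$p\ge\frac{V_r}{2r^*}-t^{3L}\eta. \tag{9}$$

**Step 2: turning a wave into a random path.** Let $e$ be a source with head $y_0$. Give each edge $f$ between $1$ and $L$ steps ahead of $e$ the capacity $|J_e(f)|$.

At each vertex at distance less than $L$ ahead of $y_0$, including $y_0$, the absolute value of the incoming wave is at most the outgoing capacity plus the leak. Iterating this inequality and using (i) and (iii), every cut separating $y_0$ from depth $L$ has capacity at least $\lambda/2$.

By the max-flow min-cut theorem there is a flow of value $\lambda/2$. Normalizing it gives a random forward path $P_e=(y_0,\dots,y_L)$ with

$$\mathbb P[f\in P_e]\le\frac2\lambda|J_e(f)|. \tag{10}$$

In Steps 3 and 4, probabilities refer only to these paths.

**Step 3: orienting the edges that carry the paths.** Pass to $G_n$. Evaluate the source property on edges whose radius-$4r^*$ neighborhood is a tree, and $\Phi$ on edges whose radius-$3r^*$ neighborhood is a tree. Elsewhere, declare the edge not to be a source and set $\Phi=0$, respectively.

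Choose a sequence of realizations along which the conclusion of Lemma 6 holds, the fraction of sources tends to $p$, and the average of $\Phi$ tends to $\mathbb E[\Phi]$. Select $q$ sources, with $q\le t^{-12L}\cdot2tn$ and

$$\frac q{2tn}\longrightarrow\min\{p,t^{-12L}\}.$$

Let $\Gamma$ be the undirected graph formed by the edges between $1$ and $L$ steps ahead of these sources. By (ii), it has at most $qt^{2L}\le t^{-9L}n$ vertices. Give each edge of $\Gamma$ a weight equal to the expected number of the paths $P_e$ that use it. The total weight is $qL$.

By Lemma 6, any $k$ edges of $\Gamma$ touch at least $k/(1+\delta)$ vertices. By the fractional form of Hall's theorem, each edge can divide a mass of $1/(1+\delta)$ between its ends so that no vertex receives more than one.

This is a fractional matching in the bipartite incidence graph of edges and vertices. The bipartite matching polytope is integral. We can therefore assign edges to their ends, with at most one edge per vertex and one end per edge, leaving unassigned a weight of at most

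$$\delta qL=q/4.$$

Call the end to which an edge is assigned its *owner*. Call a path *clean* if all its edges have owners. The expected number of paths that are not clean is at most $q/4$. So for at least $q/2$ sources, $P_e$ is clean with probability at least $1/2$.

**Step 4: bounding the overlap.** A step of a clean path *ascends* if it leaves the owner of its edge, and *descends* otherwise. A descending step enters a vertex through the only edge that this vertex owns. Since the path does not backtrack, the next step also descends. Thus a clean path consists of $i$ ascending steps followed by $L-i$ descending steps. Call $i$ its *type*.

By the pigeonhole principle, there are a type $i$ and a set $\mathcal A$ of at least $q/(2(L+1))$ sources such that

$$\mathbb P[P_e\text{ is clean of type }i]\ge\frac1{2(L+1)}\qquad(e\in\mathcal A). \tag{11}$$

The ascending part of such a path is determined by $e$. Let $v_e=y_i$ be its last vertex and $f_e$ its last directed edge, with $f_e=e$ if $i=0$. By (10) and (11), or by (i) if $i=0$,

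$$|J_e(f_e)|\ge\frac\lambda{4(L+1)}.$$

By (iv), at most $16t^3(L+1)^2/\lambda^2$ sources in $\mathcal A$ share the same edge $f_e$. By (ii), at most

$$Q=16t^5(L+1)^2/\lambda^2$$

of them share the same vertex $v_e$.

The last vertex of a clean path of type $i$ also determines $v_e$: starting there, follow the owned edge $L-i$ times. So any directed edge is the last edge of such a path for at most $Q$ sources in $\mathcal A$. Sum (11) over $\mathcal A$, group the paths by their last edges, and apply (10). This gives

$$\frac q{4(L+1)^2}\le\frac{2Q}\lambda\sum_f\Phi(f),$$

where the sum runs over all directed edges of $G_n$.

**Step 5: conclusion.** Divide by $2tn$ and let $n\to\infty$. Since $(L+1)^2Q/\lambda=O(t^{10})$, bound (3) gives

$$\min\{p,t^{-12L}\}\le O(t^{10})\,\mathbb E[\Phi]\le O(t^{13})\,(V_{r+L}+\eta),$$

with absolute implied constants. Together with (9), this yields

$$V_{r+L}\ge t^{-15}\min\{V_r,t^{-12L}\}-t^{3L}\eta$$

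for large $t$. $\square$

### A.7 Proof of Corollary 1

Take $t=r\ge2d$, so that the rule is determined by $S_{r^*,r^*}$. Replace $\mathbb T$ by the $d$-regular tree, with i.i.d. marks and no edge labels. Replace $G_n$ by the $d$-regular configuration model on $2n$ vertices, which has $2dn$ directed edges in place of $2tn$.

Independence of branches, local convergence and the degree bound all persist. Only two other points in the proof of Proposition 1 depend on the graph.

First, $g_0$ is now constant, so $\sum_{f\ni y}g_0(f)\in\{0,d\}$. Hence $\mathbb P[B_0]=1$, which suffices for Lemma 4.

Second, fix a set of $s\le n/4$ vertices and pair its half-edges one at a time. Each pairing stays inside the set with conditional probability at most $2s/n$. For $k\ge s$, the set therefore spans at least $k$ edges with probability at most

$$\binom{ds}k\Big(\frac{2s}n\Big)^k\le\Big(\frac{\mathrm ets}n\Big)^k.$$

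This is the bound (8), so Lemma 6 holds.

Proposition 1 now shows that a vertex is unmatched with probability greater than $r^{-63\lceil\sqrt r\,\rceil}$ for all large $r$. $\square$
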